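# The Weisfeiler–Leman Dimension of Conjunctive Queries on Small Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Göbel, Goldberg and Roth showed that counting answers to the $k$-star query and counting dominating sets of size $k$ both have Weisfeiler–Leman (WL) dimension $k$. Their lower bound uses graphs with exponentially many vertices. We determine how far these graphs can be shrunk.

There are constants $c_1,c_2>0$ such that, for large $k$, the dimension of both problems on graphs with at most $n$ vertices is $k-\Theta(k\log\log n/\log^2 n)$ for $k^3\le n\le 2^{c_1\sqrt k}$, and is exactly $k-1$ for $2^{c_2\sqrt k}\le n<2^{k-1}$. It first reaches $k$ at $n=(1+o(1))2^{k-1}$.

The drop in dimension is a general phenomenon. If $(\log 2n)^{q+1}$ is at most a small constant times $k$, then every first-order query with $k$ free variables and quantifier rank $q\ge 1$ has dimension at most $k-\Omega(k\log\log 2n/(\log 2n)^{q+1})$. For fixed $q$, large $k$ and $n\ge k^3$, acyclic conjunctive queries show that this saving is optimal up to a constant factor. Finally, for connected acyclic queries whose leaves are free, we determine the smallest size at which the full dimension is needed, up to a factor quasi-polynomial in the size of the query.

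## 1 Introduction

The $d$-dimensional Weisfeiler–Leman algorithm compares graphs by refining colourings of their $d$-tuples of vertices. We write $G\cong_d G'$ if it does not tell $G$ and $G'$ apart. This holds precisely when $G$ and $G'$ agree on all sentences of counting logic with $d+1$ variables [CFI92]. It also holds precisely when they receive equally many homomorphisms from each graph of treewidth at most $d$ [Dvo10, DGR18]. The *WL-dimension* of a graph parameter $f$ is the least $d\ge1$ for which $G\cong_d G'$ forces $f(G)=f(G')$.

Göbel, Goldberg and Roth [GGR] identified the WL-dimension of counting answers to a connected conjunctive query with at least one free variable. It is a structural invariant of the query, its *semantic extension width*. Their basic example is the $k$-star
$$\exists y\;\bigwedge_{i=1}^k E(x_i,y),$$
which has dimension $k$. From it they deduce that counting size-$k$ dominating sets has dimension $k$.

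Such a lower bound rests on a *witness*: two equivalent graphs on which the parameter differs. For the $k$-star, the witnesses of [GGR] are built from Cai–Fürer–Immerman (CFI) graphs over $K_{k,\ell}$ with $\ell\ge k$, so they have more than $2^k$ vertices. This raises the question that we study: *Are exponentially large witnesses necessary, and what is the dimension on smaller graphs?*

### 1.1 Queries and Dimension on Small Graphs

Graphs are finite and simple, and $\log$ has base $2$. For a graph parameter $f$, let $\dim_n(f)$ be the least $d\ge 1$ such that $f(G)=f(G')$ whenever $G\cong_d G'$ and both graphs have at most $n$ vertices. This quantity is non-decreasing in $n$, and its limit is the WL-dimension. For a formula $\varphi$, we write $\dim_n(\varphi)$ when $f$ counts the satisfying assignments to the free variables of $\varphi$. Formulas may use counting quantifiers $\exists^{\ge t}$. The *rank* of a formula is its quantifier nesting depth.

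As in [GGR], a conjunctive query is a pair $(H,X)$, where $H$ is a graph and $X\subseteq V(H)$ is the set of free variables. The vertices of $Y=V(H)\setminus X$ are existentially quantified. An *answer* in $G$ is a map $X\to V(G)$ that extends to a homomorphism $H\to G$.

We call $(H,X)$ a *tree query* if $H$ is a tree and all of its leaves are free. A quantified leaf whose neighbour has a second neighbour can be deleted without changing the answers. Hence every connected acyclic query with $X\neq\emptyset$ is equivalent to a tree query or to $\exists y\,E(x,y)$.

### 1.2 Our Contributions

Our first result gives the trade-off between size and dimension for the two examples above.

**Theorem 1.** *There are constants $c_1,c_2>0$ such that the following holds for all sufficiently large $k$. Let $f$ be the number of answers to the $k$-star, the number of dominating sets of size $k$, or the indicator of having a dominating set of size at most $k$. Then*
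$$\dim_n(f)=\begin{cases}
k-\Theta\!\left(\dfrac{k\log\log n}{\log^2 n}\right)&\text{if } k^3\le n\le 2^{c_1\sqrt k},\\[2mm]
k-1&\text{if } 2^{c_2\sqrt k}\le n<2^{k-1},\\[1mm]
k&\text{if } n\ge 2^{k-1}+2^{c_2\sqrt k}.
\end{cases}$$

So no construction can prove the exact lower bound of [GGR] with fewer than $2^{k-1}$ vertices, and this number is asymptotically attained. Giving up one dimension reduces the optimal size to $2^{\Theta(\sqrt k)}$. Witnesses of size $k^3$ already give dimension $(1-o(1))k$.

**Arbitrary queries.** The same effect occurs for every query, and its strength depends on the rank.

**Theorem 2.**

*(a) There is a constant $c_0>0$ such that, whenever $q\ge1$, $n\ge2$ and $(\log 2n)^{q+1}\le c_0k$, every formula $\varphi$ with $k$ free variables and rank at most $q$ satisfies*
$$\dim_n(\varphi)\le k-c_0\,\frac{k\log\log 2n}{(\log 2n)^{q+1}}.$$

*(b) Fix $q\ge 1$. For all sufficiently large $k$ and all $n\ge k^3$ with $(\log 2n)^{q+1}\le k$, there is a tree query $\varphi$ with $k$ free variables, rank at most $q$ and semantic extension width $k$ such that*
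$$\dim_n(\varphi)\ge k-O_q\!\left(\frac{k\log\log n}{(\log n)^{q+1}}\right).$$
*For $q=1$ the query is the $k$-star. For $q\ge 2$ it depends on $n$.*

Part (a) is the technical core of the paper. Inclusion–exclusion reduces a query to about $k\log n$ constraints, each on $O(\log^q n)$ variables. Counting the pairs of variables that share a constraint would only give the exponent $2q+1$. To reach $q+1$, we repeatedly fix a random half of the variables and apply inclusion–exclusion again to the half that remains.

**Acyclic queries.** For tree queries, the size of the smallest witness is governed by a degree, which semantic extension width does not record.

**Theorem 3.** *Let $(H,X)$ be a tree query with $Y\ne\emptyset$, and let $k$ be the largest number of neighbours of a component of $H[Y]$. Among the components $C$ with $k$ neighbours, let $\Delta$ be the minimum of $\max_{y\in C}\deg_H(y)$. Then $(H,X)$ has WL-dimension $k$, and the least $n$ with $\dim_n(H,X)=k$ satisfies*
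$$2^{\Delta-1}\le n\le 2^{\Delta+O(\log^2k)}\,|V(H)|.$$

For example, the $k$-star and a cubic tree with $k$ free leaves and quantified inner vertices have the same WL-dimension. The first needs exponential witnesses, while the second has quasi-polynomial ones.

### 1.3 Discussion and Outlook

The only earlier lower bounds on witness size that we know are linear in $k$. They follow from bounds on the dimension needed to identify an $n$-vertex graph [KN24, SS24]. Pikhurko and Verbitsky [PV26] construct, for fixed $k\geq 2$ and large $n$, $k$-WL-equivalent graphs with domination numbers $k+1$ and $\Omega_k(\log n)$. This already gives the WL-dimension of the decision problem in Theorem 1 when the size is unrestricted.

Dawar, Pago and Seppelt [DPS26] study when the dimension stays bounded for patterns that grow with the host graph. The witness bounds in [LV26, CLNS26] concern a different quantity, namely the size of a pattern that distinguishes two given graphs.

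Several of our tools are known. Lemma 6 is the counting argument that Lovász and Müller used for edge reconstruction [Lov72, Mül77]; see [KLS96] for set systems. Lemma 8 is a standard bound, compare [FK10]. Lemma 12 is the usual game argument for CFI graphs [CFI92, DR07, Rob22, Neu23]. Lemma 13 adapts the standard reduction from satisfiability to domination [PW10], and Lemma 14 uses the cloning argument of [GGR]. Our layered random hypergraphs resemble depth-two superconcentrators [RT00]. The dependence on the rank parallels the savings in satisfiability algorithms for bounded-depth circuits [IMP12].

Our upper bounds concern distinguishing power and do not give faster algorithms. We leave open the trade-off for $n<k^3$ and the extension of Theorem 3 to cyclic queries.

### 1.4 Organisation of the Paper

Section 2 collects the facts that we cite. Sections 3 and 4, which are independent of each other, prove the upper and lower bounds on the dimension. Section 5 derives Theorems 1–3.

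## 2 Preliminaries

### 2.1 Counting Logic

Let $\mathcal C^w$ be counting logic with $w$ variables. For tuples $a,a'$ of the same length at most $w$, write $(G,a)\equiv_w(G',a')$ if they satisfy the same $\mathcal C^w$-formulas. For empty tuples we write $G\equiv_w G'$.

**Fact 4** ([CFI92, Hel96]). *For $w\ge2$, we have $G\cong_{w-1}G'$ if and only if $G\equiv_wG'$. Moreover, $\equiv_w$ is the largest relation between tuples of $G$ and $G'$, of equal length at most $w$, with the following properties.*

- *(P1) Related tuples have the same equalities and adjacencies.*
- *(P2) They remain related when corresponding entries are deleted.*
- *(P3) If $a,a'$ are related and have length less than $w$, there is a bijection $g:V(G)\to V(G')$ such that $(a,v)$ and $(a',g(v))$ are related for all $v$.*

Iterating (P3) matches the extensions of $a$ and $a'$ by $j$ entries bijectively, as long as the total length is at most $w$.

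If every subformula of $\psi$ has at most $w$ free variables, then renaming variables turns $\psi$ into a $\mathcal C^w$-formula. This applies when $\psi$ has $b$ free variables and rank at most $w-b$.

### 2.2 Treewidth and Parity

Treewidth, written $\mathrm{tw}$, does not increase under taking minors. We use its characterisation by havens.

**Fact 5** ([ST93]). *A graph $F$ has treewidth at least $w$ if and only if one can assign to every $Z\subseteq V(F)$ with $|Z|\le w$ a component $\beta(Z)$ of $F-Z$ such that $Z\subseteq Z'$ implies $\beta(Z')\subseteq\beta(Z)$.*

Let $E(v)$ be the set of edges at $v$. For $z\in\mathbb F_2^{E(F)}$, put $\partial z(v)=\sum_{e\in E(v)}z(e)$. If $F$ is connected and $\sigma\in\mathbb F_2^{V(F)}$, then
$$\partial z=\sigma\text{ is solvable}\iff\sum_v\sigma(v)=0.\tag{1}$$
Necessity holds because each edge is counted twice. For sufficiency, pair up the support of $\sigma$ and add paths joining the pairs.

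A *hypergraph* $\mathcal E$ on $X$ is a finite family of non-empty subsets of $X$, with repetitions allowed. Its *incidence graph* has vertex set $X\sqcup\mathcal E$ and joins $x$ to $e$ when $x\in e$. We call $\mathcal E$ connected if this graph is connected, and we write $\mathrm{tw}(\mathcal E)$ for its treewidth.

## 3 Upper Bound on the WL-Dimension

Throughout this section, $\lambda=\log 2n$.

### 3.1 Inclusion–Exclusion on Small Sets

**Lemma 6.** *Let $A$ and $B$ be sets with at most $N$ elements each, and let $A_j\subseteq A$ and $B_j\subseteq B$ for $j$ in a finite set $J$. Suppose that*
$$\Big|\bigcap_{j\in T}A_j\Big|=\Big|\bigcap_{j\in T}B_j\Big|$$
*for all $T\subseteq J$ with $|T|\le\log 2N$, where the empty intersections are $A$ and $B$. Then this holds for all $T\subseteq J$. Consequently, corresponding Boolean combinations of the two families have equal sizes.*

*Proof.* Let $T$ be a minimal set for which the two sides differ, say by $\delta\ne0$. For $S\subseteq T$, count the elements that lie in the sets indexed by $S$ and in none of those indexed by $T\setminus S$. By inclusion–exclusion and minimality, the counts in $A$ and $B$ differ by $\pm\delta$. So each of the $2^{|T|}$ membership patterns occurs in $A$ or in $B$. This gives $2^{|T|}\le 2N$, a contradiction. The last assertion follows by inclusion–exclusion. ∎

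**Lemma 7.** *On graphs with at most $n$ vertices, every formula of rank at most $q$ is equivalent to a Boolean combination of formulas of rank at most $q$, each of which uses at most $2\lambda^q$ of its free variables.*

*Proof.* We use induction on $q$. Atoms settle $q=0$. For the step it suffices to consider $\exists^{\ge t}y\,\theta$. By induction, $\theta$ is a Boolean combination of formulas $\theta_j$ of rank at most $q-1$ with at most $2\lambda^{q-1}$ free variables.

Apply Lemma 6 to the sets of vertices $y$ that satisfy the $\theta_j$, under any two assignments in graphs with at most $n$ vertices. It shows that the number of $y$ satisfying $\theta$ is determined by the truth values of the formulas
$$\exists^{\ge t'}y\bigwedge_{j\in T}\theta_j\qquad(|T|\le\lambda,\ 1\le t'\le n).$$
Each of these has at most $2\lambda^q$ free variables. ∎

### 3.2 Saving Many Variables

**Lemma 8.** *Suppose that a graph has $N$ vertices and at most $\rho\binom N2$ edges, where $1/N\le\rho\le1/12$. For every integer $0\le s\le\ln(\rho N)/(24\rho)$, it has two disjoint sets of $s$ vertices with no edge between them.*

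*Proof.* Put $d=\rho N\ge1$. Then $s\le N\ln d/(24d)\le N/2$. Choose an $s$-set $S_1$ uniformly at random. At least $N/2$ vertices have degree at most $2d$, and hence a closed neighbourhood of size at most $3d$. Such a neighbourhood avoids $S_1$ with probability at least
$$(1-6\rho)^s\ge e^{-12\rho s}\ge d^{-1/2}.$$
So, for some $S_1$, at least $N/(2\sqrt d)\ge s$ vertices are neither in $S_1$ nor adjacent to it. ∎

**Proposition 9.** *There is a constant $0<\varepsilon\le1/4$ with the following property. Let $n\ge2$, $b\ge2$ and $\lambda b\le\varepsilon k$, and put*
$$s=\Big\lfloor\frac{\varepsilon k\log\lambda}{\lambda b}\Big\rfloor.$$
*Let $\psi_1,\dots,\psi_m$ be formulas with free variables among $x_1,\dots,x_k$, each with at most $b$ free variables and rank at most $b$. If $G\equiv_{k-s}G'$ and the graphs have at most $n$ vertices, then every Boolean combination of the $\psi_j$ is satisfied by equally many $k$-tuples in $G$ and in $G'$.*

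*Proof.* Let $K_1=e^6$. An absolute constant $K_2\ge K_1$ will appear in (4) below, and we take $\varepsilon=1/(40K_2)$. Put $w=k-s$. Since $w\ge2b$, each $\psi_j$ is preserved by $\equiv_w$. Let $e_j\subseteq[k]$ index the free variables of $\psi_j$.

A *state* $(I,a,a',J)$ consists of sets $I\subseteq[k]$ and $J\subseteq[m]$, together with assignments $a,a'$ to the variables outside $I$ such that $(G,a)\equiv_w(G',a')$. The state is *unbalanced* if $a$ and $a'$ have different numbers of extensions satisfying $\bigwedge_{j\in J}\psi_j$. If the proposition fails, inclusion–exclusion gives an unbalanced state with $I=[k]$.

Two operations turn an unbalanced state into another one.

- *Sparsifying.* If $I\neq\emptyset$, we can replace $J$ by a suitable subset of size at most $\lambda|I|$. This is Lemma 6 with $N=n^{|I|}$.
- *Restricting.* We can replace $I$ by any $R\subseteq I$ with $|R|\ge s$, after suitably extending $a$ and $a'$. Indeed, $k-|R|\le w$, so (P3) matches the extensions of $a$ and $a'$ to $I\setminus R$ bijectively. Some matched pair must be unbalanced.

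*Step 1: the scales.* Put $k_0=k$ and $b_0=b$. As long as $b_t\ge512$, define
$$k_{t+1}=\lceil k_t/2\rceil,\qquad b_{t+1}=\tfrac12b_t+2b_t^{2/3}=\tfrac12 b_t\big(1+4b_t^{-1/3}\big)\le\tfrac34b_t.$$
Let $T$ be the first index with $b_T<512$. Then
$$\sum_{t<T}b_t^{-1/3}\le\tfrac18\sum_{i\ge0}(3/4)^{i/3}<\tfrac32.$$
Hence $b_t\le K_1b\,2^{-t}$ for all $t\le T$. As $k_t\ge k2^{-t}$ and $b_t\ge1$, we obtain
$$\frac{b_t}{k_t}\le\frac{K_1b}{k},\qquad k_t\ge\frac{k}{K_1b}\ge\max\{s,4\}.\tag{2}$$

*Step 2: halving.* We construct unbalanced states with $|I_t|=k_t$ and $|J_t|\le\lambda k_t$. Call $j\in J_t$ *large* if $|e_j\cap I_t|>b_t$, and *small* otherwise. Put
$$D_t=\binom{k_t}{2}^{-1}\sum_{j\text{ large}}\binom{|e_j\cap I_t|}{2}.$$
The corresponding quantity for the small indices is at most $2\lambda b_t^2/k_t$. One sparsification gives the state for $t=0$, with $D_0=0$. We claim that for $t<T$ the next state can be chosen with
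$$D_{t+1}\le D_t+\frac{2\lambda b_t^2}{k_t}\exp\!\big(-2b_t^{1/3}\big).\tag{3}$$

Choose $R\subseteq I_t$ of size $k_{t+1}$ uniformly at random. Fix $j\in J_t$ and a pair $P\subseteq e_j\cap I_t$. This pair contributes $\binom{k_{t+1}}2^{-1}$ to the new value of $D$ if $P\subseteq R$ and $|e_j\cap R|>b_{t+1}$. The event $P\subseteq R$ has probability $\binom{k_{t+1}}2/\binom{k_t}2$. So the large indices contribute at most $D_t$ in expectation.

Now let $j$ be small, and condition on $P\subseteq R$. Every other element of $I_t$ lies in $R$ with probability $(k_{t+1}-2)/(k_t-2)\le1/2$. Thus $|e_j\cap R|$ has conditional mean at most $b_t/2+1$, which is at least $b_t^{2/3}$ below $b_{t+1}$. By Hoeffding's inequality for sampling without replacement [Hoe63], it exceeds $b_{t+1}$ with probability at most $\exp(-2b_t^{1/3})$.

Therefore some $R$ satisfies the bound in (3). Restrict to this $R$, which (2) permits, and then sparsify. Sparsifying cannot increase $D$, so the claim follows.

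*Step 3: splitting.* Join two elements of $I_T$ if they lie in a common $e_j$ with $j\in J_T$. By (2) and (3), the proportion of joined pairs is at most
$$D_T+\frac{2\lambda b_T^2}{k_T}\le\frac{2K_1\lambda b}{k}\Big(512+\sum_{t<T}b_t\exp\!\big(-2b_t^{1/3}\big)\Big)\le\frac{K_2\lambda b}{k}=:\rho.\tag{4}$$
The sum is bounded by an absolute constant because its terms are $O(1/b_t)$ and the $b_t$ decrease geometrically.

We have $\rho\le1/40$ and $\rho k_T\ge\lambda$. Also $s\le\log\lambda/(40\rho)\le\ln(\rho k_T)/(24\rho)$. Lemma 8 therefore gives disjoint $s$-sets $S_1,S_2\subseteq I_T$ such that no $e_j$ with $j\in J_T$ meets both.

Restrict to $S_1\cup S_2$. In the resulting unbalanced state, the number of satisfying extensions is a product of two factors. One counts assignments to $S_1$ that satisfy the formulas with no free variable in $S_2$. The other counts assignments to $S_2$ that satisfy the remaining formulas. Each factor involves $k-2s$ fixed variables and $s$ further ones, so $w$ variables in total. By (P3), each factor has the same value in $G$ and in $G'$. The state is thus balanced, a contradiction. ∎

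### 3.3 Saving the First Variable

**Lemma 10.** *Let $k\ge3$. Each parameter $f$ in Theorem 1 has $\dim_n(f)\le k$ for all $n$, and $\dim_n(f)\le k-1$ for $n<2^{k-1}$.*

*Proof.* The star query and the statement "$x_1,\dots,x_k$ do not dominate" both have the form $\exists y\bigwedge_i\theta(x_i,y)$ with $\theta$ quantifier-free. They use $k+1$ variables, which gives the first bound.

Let $n<2^{k-1}$, so that $\lambda<k$. By Lemma 6, the truth value of such a formula is determined by the numbers of $y$ satisfying $\bigwedge_{i\in T}\theta(x_i,y)$ for the proper subsets $T\subsetneq[k]$. These numbers are expressible in $\mathcal C^k$. If $G\equiv_kG'$, then (P3) gives a bijection between their $k$-tuples that preserves these numbers and the equalities between entries. All three parameters therefore agree. ∎

**Lemma 11.** *In the setting of Theorem 3, $\dim_n(H,X)\le k$ for all $n$, and $\dim_n(H,X)\le k-1$ for $n<2^{\Delta-1}$.*

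*Proof.* Every quantified vertex has degree at least two, so $k\ge\Delta\ge2$. For a component $C$ of $H[Y]$, the graph $H[C\cup N(C)]$ is a tree with leaf set $N(C)$. Let $\varphi_C$ be the query defined by this tree.

For $y\in C$, we can write $\varphi_C=\exists y\bigwedge_i\theta_i$, with one formula $\theta_i$ for each branch of the tree at $y$. Every branch contains a leaf. If a branch has $j$ leaves, nesting the quantifiers along it ensures that all subformulas of $\theta_i$ have at most $j+2$ free variables. Since there are at least two branches, $\varphi_C$ can be written with $|N(C)|+1$ variables. In particular, $\varphi_C$ is preserved by $\equiv_{k+1}$, and it is preserved by $\equiv_k$ if $|N(C)|<k$.

Now let $n<2^{\Delta-1}$. If $\Delta=2$ then $n=1$ and the second bound is trivial, so assume $\Delta\ge3$. If $|N(C)|=k$, choose $y\in C$ of degree at least $\Delta$. Each branch at $y$ has at most $k-2$ leaves. As $\lambda<\Delta$, Lemma 6 shows that $\varphi_C$ is determined by the numbers of $y$ satisfying proper subfamilies of the $\theta_i$. Such a subfamily omits a leaf, so these numbers are expressible in $\mathcal C^k$. Thus, on graphs with at most $n$ vertices, every $\varphi_C$ is preserved by $\equiv_k$.

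It remains to count answers when every $\varphi_C$ is preserved by $\equiv_w$, where $w\in\{k,k+1\}$. The tree $H$ consists of *pieces* glued at free variables, namely the edges inside $X$ and the trees $H[C\cup N(C)]$. Root $H$ at a free variable. For $x\in X$, let $M_x(v)$ count the answers to the subtree rooted at $x$ that send $x$ to $v$.

The number $M_x(v)$ is a product over the pieces directly below $x$. The factor for a piece is a sum over the satisfying assignments to its other free variables $x'$, and each summand is the product of the corresponding values of the $M_{x'}$. A piece has at most $k\le w$ free variables. By (P2), (P3) and induction from the leaves, $M_x(v)$ depends only on the $\equiv_w$-class of $v$. Summing at the root finishes the proof. ∎

## 4 Lower Bound on the WL-Dimension

We first turn hypergraphs of small degree and large treewidth into witnesses. We then construct such hypergraphs.

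### 4.1 CFI Graphs

Let $F$ be a connected graph with at least two vertices, and let $\sigma\in\mathbb F_2^{V(F)}$. Put
$$A_\sigma(v)=\Big\{\alpha\in\mathbb F_2^{E(v)}:\sum_e\alpha(e)=\sigma(v)\Big\}.$$
This set has $2^{\deg v-1}$ elements.

A *template* over $F$ consists of a finite set $U$, a partial map $\mu:U\to V(F)$, and an adjacency rule. It defines a graph $G_\sigma$ for each $\sigma$. The *fibre* of $u\in U$ consists of the vertices $(u,\alpha)$ with $\alpha\in A_\sigma(\mu(u))$, or of a single vertex if $\mu(u)$ is undefined.

For each pair $u,u'$, possibly equal, the rule declares that distinct vertices of their fibres are *always* adjacent or *never* adjacent. If $e=\mu(u)\mu(u')$ is an edge of $F$, the rule may instead make $(u,\alpha)$ and $(u',\alpha')$ adjacent exactly when $\alpha(e)=\alpha'(e)$, or exactly when $\alpha(e)\neq\alpha'(e)$.

**Lemma 12.** *If $\mathrm{tw}(F)\ge w\ge2$, then $G_\sigma\cong_{w-1}G_{\sigma'}$ for every template and all $\sigma,\sigma'$.*

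*Proof.* By transitivity, assume that $\sigma$ and $\sigma'$ differ at one vertex. Take $\beta$ from Fact 5. For $z\in\mathbb F_2^{E(F)}$, the *shift* $(u,\alpha)\mapsto(u,\alpha+z|_{E(\mu(u))})$ is an isomorphism $G_\sigma\to G_{\sigma+\partial z}$. It fixes the fibres on which $\mu$ is undefined.

Let $a$ be a tuple of length at most $w$ in $G_\sigma$, and let $Z$ be the set of $\mu$-values of its fibres. Relate $a$ to its shift by $z$ whenever
$$\partial z=\sigma+\sigma'+\mathbf 1_v\quad\text{for some }v\in\beta(Z).$$
Since $v\notin Z$, the shifted tuple lies in $G_{\sigma'}$. The empty tuples are related by $z=0$. Property (P1) holds because shifts preserve the rule, and (P2) holds because $\beta$ is monotone.

For (P3), suppose that $a$ has length less than $w$. For each $u$ with $\mu(u)$ defined, choose a path in $\beta(Z)$ from $v$ to $\beta(Z\cup\{\mu(u)\})$. Let $z_u$ be the sum of $z$ and the indicator vector of the edges of this path. The path avoids $Z$, so $z_u$ and $z$ shift $a$ in the same way. Shifting each such fibre by its own $z_u$, and fixing the other fibres, gives the required bijection. Now apply Fact 4. ∎

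### 4.2 From Hypergraphs to Witnesses

**Lemma 13.** *Let $\mathcal E$ be a connected hypergraph on $[k]$ with incidence graph $F$ and $\mathrm{tw}(F)\ge2$. If*
$$n\ge k+\sum_{v\in V(F)}2^{\deg v-1},$$
*then each parameter $f$ in Theorem 1 has $\dim_n(f)\ge\mathrm{tw}(F)$.*

*Proof.* Use the template with $U=V(F)\cup\{1^*,\dots,k^*\}$, where $\mu$ is the identity on $V(F)$ and undefined elsewhere. For $i\in[k]$, the fibre of $i$ together with $i^*$ forms a clique. For $i\in e\in\mathcal E$, join $(i,\alpha)$ to $(e,\alpha')$ when $\alpha$ and $\alpha'$ differ on the edge $ie$. There are no other edges.

The closed neighbourhoods of the $i^*$ are disjoint. A dominating set of size at most $k$ therefore has exactly one vertex in each of them. We may replace $i^*$ by a vertex in the fibre of $i$. The chosen vertices then describe a vector $z\in\mathbb F_2^{E(F)}$ with $\partial z(i)=\sigma(i)$ for all $i\in[k]$, and every such vector describes a choice.

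A vertex $(e,\alpha')$ is undominated exactly when $\alpha'=z|_{E(e)}$. So the choice dominates exactly when $\partial z(e)=\sigma(e)+1$ for all $e\in\mathcal E$. By (1), such a choice exists if and only if $\sum_v\sigma(v)\equiv|\mathcal E|\pmod2$.

Taking $\sigma$ of each parity, Lemma 12 gives two $(\mathrm{tw}(F)-1)$-WL-equivalent graphs. One has a dominating set of size $k$, and the other has none of size at most $k$. Their complements are also equivalent, by Fact 4. The answers to the $k$-star in the complement of $G$ are exactly the non-dominating $k$-tuples of $G$. So the complements are a witness for the star. ∎

Now let $(H,X)$ be a tree query, let $C$ be a component of $H[Y]$, and let $\mathcal E$ be a connected hypergraph on $N(C)$. Obtain $\hat H$ from $H$ by replacing $C$ with one copy $C_e$ for each $e\in\mathcal E$, attached to $N(C)$ in the same way as $C$.

Let $F$ be the subgraph of $\hat H$ formed by $N(C)$, the trees $C_e$, and the unique edge from $x$ to $C_e$ for each $x\in e\in\mathcal E$. Contracting the trees $C_e$ gives the incidence graph of $\mathcal E$. Thus $F$ is connected and $\mathrm{tw}(F)\ge\mathrm{tw}(\mathcal E)$.

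**Lemma 14.** *Suppose that $\mathrm{tw}(\mathcal E)\ge2$ and that $F$ has maximum degree at most $d$. If $n\ge2^d|V(\hat H)|$, then $\dim_n(H,X)\ge\mathrm{tw}(\mathcal E)$.*

*Proof.* Use the template with $U=V(\hat H)$, where $\mu$ is the identity on $V(F)$ and undefined elsewhere. Along edges of $F$, adjacency means agreement. Along the other edges of $\hat H$, the fibres are always adjacent. There are no further edges. Let $\pi:G_\sigma\to H$ be the natural homomorphism. Call an answer *prescribed* if it extends to a homomorphism $g$ with $\pi\circ g=\mathrm{id}$.

*Counting prescribed answers.* A candidate for a prescribed answer is a choice of $\alpha_x\in A_\sigma(x)$ for each $x\in N(C)$, because the other free variables have singleton fibres. The number of candidates does not depend on $\sigma$.

Only $C$ can obstruct an extension, and $C$ must be mapped into the fibres over a single copy $C_e$. Write $xe$ for the edge from $x$ to $C_e$. By (1) applied to $C_e$, this copy can be used exactly when
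$$\sum_{x\in e}\alpha_x(xe)=\sum_{v\in C_e}\sigma(v).$$
A candidate fails exactly when all $|\mathcal E|$ of these equations are violated. By (1) applied to the incidence graph, a failing candidate exists if and only if $\sum_{v\in V(F)}\sigma(v)\equiv|\mathcal E|\pmod2$. Fix $\sigma,\sigma'$ of opposite parity. Then $G_\sigma$ and $G_{\sigma'}$ have different numbers of prescribed answers.

*Passing to all answers.* Every endomorphism $\eta$ of $H$ that permutes $X$ is an automorphism. Indeed, some power of $\eta$ fixes all leaves. This power fixes every path between two leaves, so it is the identity.

Let $\Lambda$ be the group of permutations of $X$ that extend to automorphisms of $H$. Suppose that an answer $a$, with extension $g$, has the property that $\tau=\pi\circ a$ permutes $X$. Then $\eta=\pi\circ g$ is an automorphism, so $\tau\in\Lambda$. Also, $g\circ\eta^{-1}$ shows that $a\circ\tau^{-1}$ is prescribed. Conversely, composing a prescribed answer with any $\tau\in\Lambda$ gives an answer with this property. The number of such answers is therefore $|\Lambda|$ times the number of prescribed answers.

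For $r\in\{1,2\}^X$, replace each $x\in X$ in the template by $r_x$ non-adjacent copies with the same $\mu$-value and the same rule towards other fibres. An assignment in the resulting graph $G_\sigma^r$ is an answer exactly when its projection to $G_\sigma$ is. So the number of answers in $G^r_\sigma$ is
$$Q_\sigma(r)=\sum_{a\text{ answer in }G_\sigma}\ \prod_{x\in X}r_{\pi(a(x))},$$
where $r_y=1$ for $y\in Y$.

The polynomial $Q_\sigma-Q_{\sigma'}$ has degree at most $|X|$. We have shown that its coefficient of $\prod_{x\in X}r_x$ is non-zero. Every other monomial misses a variable, so this coefficient is an alternating sum of the values of the polynomial on $\{1,2\}^X$. Hence $Q_\sigma(r)\ne Q_{\sigma'}(r)$ for some such $r$. The graphs $G^r_\sigma$ and $G^r_{\sigma'}$ have at most $2^d|V(\hat H)|$ vertices, and Lemma 12 applies to them. ∎

### 4.3 Hypergraphs of Large Treewidth

Let $|X|=k$ and $s\ge2$. A hypergraph on $X$ is *$s$-robust* if, for all disjoint $A,B\subseteq X$ with $|A|+|B|=s$ and $|A|,|B|\ge s/4$, more than $s$ of its members meet both $A$ and $B$.

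**Lemma 15.** *Let $1\le s_0\le k$, and let $\mathcal E$ be $s$-robust whenever $\max\{2,s_0\}\le s\le k$. Then $\mathrm{tw}(\mathcal E)\ge k-s_0$. If moreover $s_0=1$ and $X\in\mathcal E$, then $\mathrm{tw}(\mathcal E)\ge k$.*

*Proof.* Let $F$ be the incidence graph. Consider $Z\subseteq V(F)$ with $|Z|\le k$ and $s:=|X\setminus Z|\ge s_0$. Then $Z$ contains at most $s$ members of $\mathcal E$.

We claim that some component $\beta(Z)$ of $F-Z$ contains more than half of $X\setminus Z$. This is clear if $s=1$. If it fails for $s\ge2$, take one component containing at least $s/4$ points of $X$ if there is one, and otherwise collect components greedily. This gives a union of components containing between $s/4$ and $s/2$ points of $X$. Let $A$ be this set of points, and let $B$ be the rest of $X\setminus Z$. Every member meeting both lies in $Z$, contrary to robustness.

Suppose that $Z'$ is another such set, obtained from $Z$ by adding one vertex. Then $\beta(Z)$ and $\beta(Z')$ contain at least $(s+1)/2$ and $s/2$ points of $X\setminus Z$, respectively. They therefore intersect, and so $\beta(Z')\subseteq\beta(Z)$. Every $Z$ with $|Z|\le k-s_0$ is covered by this definition, and Fact 5 gives the first assertion.

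For the second, the only set of size at most $k$ not yet covered is $Z=X$. Let $\beta(X)$ consist of the vertex that represents the member $X$. This vertex lies in $\beta(X\setminus\{x\})$ for every $x$, so Fact 5 applies with $w=k$. ∎

Our first construction is explicit.

**Lemma 16.** *For $k\ge2$ there is a connected hypergraph on $k$ points that is $s$-robust for all $2\le s\le k$, has $O(k)$ members, and has an incidence graph of maximum degree $O(\sqrt k)$.*

*Proof.* Choose a prime $p=O(\sqrt k)$ with $p\ge\max\{\sqrt k,33\}$, and a $k$-set $X\subseteq\mathbb F_p^2$. Take the non-empty intersections of $X$ with the $64p^2$ parabolas
$$v=\gamma u^2+au+b\quad\text{and}\quad u=\gamma v^2+av+b\qquad(1\le\gamma\le32,\ a,b\in\mathbb F_p).$$
Each parabola has $p$ points, and each point lies on $64p$ parabolas. Any two points lie on at least $32$ common parabolas. Two parabolas meet in at most four points.

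Suppose that $A,B$ violate $s$-robustness. Consider the at most $s$ parabolas meeting both sets, and let $n_1\ge n_2\ge\cdots$ be the sizes of their intersections with $A\cup B$. Counting pairs in $A\times B$ gives
$$\tfrac14\sum_jn_j^2\ge32|A||B|\ge6s^2.$$

The union of the first $j$ intersections shows that $s\ge jn_j-4\binom j2$, so $n_j\le s/j+2(j-1)$. Hence $n_j\le3s/j$ for $j\le\sqrt s$, and $n_j\le n_{\lceil\sqrt s\rceil}\le3\sqrt s$ for $j>\sqrt s$. It follows that $\sum_jn_j^2\le9s^2(\pi^2/6+1)<24s^2$, a contradiction. ∎

The other two constructions are random. An *$(m,p)$-layer* consists of $m$ subsets of $X$, each containing each point with probability $p$, with all choices independent. Empty sets are discarded.

**Lemma 17.** *Let $1\le a\le k$ be an integer with $m\min\{1,pa\}^2\ge200a\ln(ek/a)$. With probability at least $1-e^{-4a}$, an $(m,p)$-layer is $s$-robust for all $s\ge2$ with $\lceil s/4\rceil=a$.*

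*Proof.* Fix two disjoint $a$-sets. A random member meets both with probability $(1-(1-p)^a)^2\ge\min\{1,pa\}^2/4$. The number of members meeting both is thus binomial with mean at least $50a\ln(ek/a)$. By Chernoff's bound, it is at most $4a$ with probability at most $(ek/a)^{-6a}$. There are at most $(ek/a)^{2a}$ pairs of $a$-sets, so the total failure probability is at most $e^{-4a}$. Finally, the sets $A,B$ in the definition of robustness contain $a$-subsets, and $4a\ge s$. ∎

Note that $\sum_{a\ge1}e^{-4a}<1/50$.

**Lemma 18.** *For $k\ge2$ there is a connected hypergraph on $k$ points with treewidth at least $k$ and $O(k\log k)$ members, in which every point lies in $O(\log^2k)$ members.*

*Proof.* For $0\le j\le\lceil\log k\rceil$, take an independent layer with $p_j=2^{-j}$ and $m_j=\lceil800\cdot2^j\ln(ek)\rceil$. For each $a$, the layer with $a\le2^j<2a$ satisfies the hypothesis of Lemma 17. Layer $0$ contains $X$, so the union of the layers is connected.

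The expected degree of a point is $O(\log^2k)$ and at least $800\ln(ek)$. By Chernoff's bound and a union bound, all points have at most twice this degree with probability at least $1/2$. So some outcome has these degrees and is $s$-robust for all $2\le s\le k$. Apply Lemma 15. ∎

**Lemma 19.** *Fix $q\ge1$, and let $h$ be a sufficiently large integer with $h\ge\log k-1$ and $h^{q+1}\le k$. Let $X$ be partitioned into $h^{q-1}$ groups of size at most $2k/h^{q-1}$. There is a connected hypergraph $\mathcal E$ on $X$ with the following properties.*

- *It has at most $3k\sqrt h$ members.*
- *Every point lies in at most $h+1$ members.*
- *Every member has fewer than $h$ points in each group.*
- *$\mathrm{tw}(\mathcal E)\ge k-O_q(k\log h/h^{q+1})$.*

*Proof.* For $1\le j\le2q$, take an independent layer with
$$p_j=\frac{h^{j/2}}{100k},\qquad m_j=\Big\lfloor\frac{h}{100qp_j}\Big\rfloor.$$
Then $h/(200q)\le m_jp_j\le h/(100q)$ and $\sum_jm_j\le2k\sqrt h$.

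Put $K=4\cdot10^6q(q+1)$ and $a_0=Kk\ln h/h^{q+1}$. Let $a_0\le a\le k$, so that $\ln(ek/a)\le(q+1)\ln h$. We find a layer that satisfies the hypothesis of Lemma 17 for $a$. If $p_{2q}a\le1$, then
$$\frac{m_{2q}(p_{2q}a)^2}{a}=(m_{2q}p_{2q})(p_{2q}a)\ge\frac{K\ln h}{20000q}=200(q+1)\ln h.$$
Otherwise, let $j$ be least with $p_ja>1$. Then $p_ja\le\sqrt h$, and for large $h$,
$$\frac{m_j}{a}=\frac{m_jp_j}{p_ja}\ge\frac{\sqrt h}{200q}\ge200(q+1)\ln h.$$
With probability at least $49/50$, the union of the layers is therefore $s$-robust for all $4a_0\le s\le k$.

The degree of a point, and the size of the intersection of a random subset with a group, are sums of independent indicators with mean at most $h/50$. Each reaches $h$ with probability at most $(e/50)^h\le16^{-h}\le16/k^4$. There are at most $3k^2$ such quantities. So some outcome has the stated robustness and keeps all these quantities below $h$.

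Add the $k-1$ edges of a path through $X$ as further members, which makes the hypergraph connected. Now apply Lemma 15 with $s_0=\lceil4a_0\rceil$. ∎

## 5 Main Results

**Proof of Theorem 3.** Lemma 11 shows that the WL-dimension is at most $k$, and that dimension $k$ requires $n\ge2^{\Delta-1}$.

For the other direction, choose a component $C$ with $k$ neighbours that attains $\Delta$. Take the hypergraph of Lemma 18 on $N(C)$. In Lemma 14, the graph $F$ has maximum degree at most $\max\{\Delta,O(\log^2k)\}$, and $|V(\hat H)|=O(k\log k)\,|V(H)|$. Hence $\dim_n(H,X)\ge k$ for some $n\le2^{\Delta+O(\log^2k)}|V(H)|$. ∎

**Proof of Theorem 2.** For (a), put $\lambda=\log2n$, $b=2\lambda^q$ and $c_0=\varepsilon/2$. Then $q\le b$ and $\lambda b\le\varepsilon k$. Lemma 7 and Proposition 9 show that the number of answers is preserved by $\equiv_{k-s}$, where $s=\lfloor c_0k\log\lambda/\lambda^{q+1}\rfloor$. By Fact 4,
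$$\dim_n(\varphi)\le k-s-1\le k-c_0k\log\lambda/\lambda^{q+1}.$$

For (b), put $h=\lfloor(\log n)/3\rfloor$. Then $h\ge\log k-1$ and $h^{q+1}\le k$. Let the quantified variables form a complete $h$-ary tree $C$ with $q$ levels. Attach $k$ free leaves, as evenly as possible, to the $h^{q-1}$ vertices of the last level. This is a tree query, and it can be written with rank $q$. Its WL-dimension is $k$ by Theorem 3, so its semantic extension width is $k$ by [GGR, Theorem 1].

Group the free leaves by their parent, and take $\mathcal E$ from Lemma 19. In Lemma 14, the graph $F$ has maximum degree at most $h+1$, and
$$|V(\hat H)|\le k+3k\sqrt h\cdot2h^{q-1}\le7k^2/h.$$
Since $2^h\le n^{1/3}$ and $k^2\le n^{2/3}$, we have
$$2^{h+1}|V(\hat H)|\le14n/h\le n\tag{5}$$
for large $k$. Thus $\dim_n(\varphi)\ge\mathrm{tw}(\mathcal E)\ge k-O_q(k\log h/h^{q+1})$, as claimed. ∎

**Proof of Theorem 1.** Each of the three parameters is a function of the number of answers to a rank-one formula with $k$ free variables. For sufficiently small $c_1$, Theorem 2(a) therefore gives the upper bound in the first range.

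For the matching lower bound, take the hypergraph $\mathcal E$ from the proof of Theorem 2(b) with $q=1$. Its incidence graph is the graph $F$ of that proof. Lemma 13 needs at most $k+2^h|V(F)|\le2^{h+1}|V(\hat H)|$ vertices, which is at most $n$ by (5). This proves the first case.

The upper bounds in the other two ranges are Lemma 10. For the lower bounds, take the hypergraph of Lemma 16. It has treewidth at least $k-1$ by Lemma 15. So Lemma 13 gives $\dim_n(f)\ge k-1$ with $2^{O(\sqrt k)}$ vertices.

Finally, add the whole point set as one more member. By Lemma 15 the treewidth is now at least $k$. The new member contributes $2^{k-1}$ vertices in Lemma 13, and every other degree grows by at most one. Hence $\dim_n(f)\ge k$ with $2^{k-1}+2^{O(\sqrt k)}$ vertices. Choosing $c_2$ sufficiently large completes the proof. ∎

## References

- [CFI92] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
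- [CLNS26] R. Curticapean, M. Liu, D. Neuen, T. Seppelt. Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711.
- [DGR18] H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. ICALP 2018.
- [DPS26] A. Dawar, B. Pago, T. Seppelt. Symmetric algebraic circuits and homomorphism polynomials. ITCS 2026. arXiv:2502.06740.
- [DR07] A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. CSL 2007.
- [Dvo10] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.
- [FK10] U. Feige, S. Kogan. Balanced coloring of bipartite graphs. *J. Graph Theory* 64, 2010.
- [GGR] A. Göbel, L. A. Goldberg, M. Roth. The Weisfeiler-Leman dimension of conjunctive queries. arXiv:2310.19006.
- [Hel96] L. Hella. Logical hierarchies in PTIME. *Inf. Comput.* 129, 1996.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
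- [IMP12] R. Impagliazzo, W. Matthews, R. Paturi. A satisfiability algorithm for AC⁰. SODA 2012.
- [KLS96] J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica* 16, 1996.
- [KN24] S. Kiefer, D. Neuen. Bounding the Weisfeiler-Leman dimension via a depth analysis of I/R-trees. arXiv:2402.03274.
- [Lov72] L. Lovász. A note on the line reconstruction problem. *J. Combin. Theory B* 13, 1972.
- [LV26] M. Lichter, H. Vinall-Smeeth. An almost-tight size lower bound for bounded treewidth homomorphism-distinguishability. arXiv:2611.03579.
- [Mül77] V. Müller. The edge reconstruction hypothesis is true for graphs with more than $n\log_2n$ edges. *J. Combin. Theory B* 22, 1977.
- [Neu23] D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011.
- [PV26] O. Pikhurko, O. Verbitsky. Edit distance and domination within Weisfeiler-Leman classes. arXiv:2612.11574.
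- [PW10] M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA 2010.
- [Rob22] D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.
- [RT00] J. Radhakrishnan, A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.* 13, 2000.
- [SS24] T. Schneider, P. Schweitzer. An upper bound on the Weisfeiler-Leman dimension. arXiv:2403.12581.
- [ST93] P. D. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B* 58, 1993.
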